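# Concurrent Learning Without a Warm Start: Polynomial-Time Recovery of All Layers of Wide Incoherent Tanh Networks of Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for concurrent learning (CL) with deep neural networks (DNNs) suppose that the estimates start near the ideal weights and that the recorded Jacobians remain exciting. In this paper, the controller produces both properties. The plant is fully actuated and of second order. Its drift lies within an inverse-polynomial error of a tanh network of any fixed depth with $m$ units, where $m$ is sufficiently large. The weight matrices are assumed bounded. At one operating point, the neurons are assumed unsaturated, with nonvanishing and mutually incoherent sensitivities. Gaussian weights with widths proportional to the state dimension meet these conditions with high probability, for zero biases or any prescribed bounded pre-activations. With high probability and no initial guess, a probing experiment with $O(m^3)$ samples and polynomial computation recovers every weight and bias to inverse-polynomial accuracy, up to neuron permutations and signs. It leaves a history stack of $O(m^2)$ samples with inverse-polynomial excitation. A momentum CL law then drives the tracking and weight errors exponentially to a ball proportional to the error in the data.

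**Index Terms.** Adaptive control, concurrent learning, deep neural networks, experiment design, Lyapunov methods, system identification.

## I. Introduction

Lyapunov-based DNN controllers adjust all layers of a network while the plant is running [1]. Their first guarantees concerned tracking only. To learn the dynamics as well, Hart et al. [2] added concurrent learning [3], in which the update replays a stack of recorded samples. Papi and Patil [4] combined that update with a higher-order tuner [5].

These learning guarantees rest on two hypotheses. The initial weight error must lie in a region where the Taylor remainder of the network is dominated. The Jacobian Gramian of the stack must also stay positive definite at all future estimates. Neither paper gives a way to arrange these conditions, and the Gramian in the experiment of [4] has numerical rank 182 out of 702. Hence the basic question remains: can a controller that starts with no useful estimate learn all layers of a deep network at polynomial cost?

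Uniqueness is not the difficulty. Under nondegeneracy conditions, a tanh network is determined by its function up to permutations and signs [6], [7]. For a network with $p$ parameters, Grohs and Trödler [8] showed that $2p+1$ generic samples identify every regular parameter and give a full-rank Jacobian. Their constants are not quantified in the network size, and their algorithms converge locally.

Efficient recovery, including biases, is known for one hidden layer [9]. The closest results for deeper smooth networks are those of Fornasier et al. [10] and Fiedler et al. [11]. They approximate the input gradients of the neurons, called entangled weights, and complete the identification heuristically. For ReLU networks, there is a proof for two hidden layers [12], and there are extraction attacks at greater depth [13], [14]. These methods locate the kinks of the activation, which tanh does not have.

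The setting of [4] offers two resources. Full actuation lets the controller choose where the drift is sampled. The drift also has $n$ outputs for $2n$ inputs, so different neurons can act in nearly orthogonal output directions. The main observation of this paper is that, under incoherence, each neuron can serve as a sensor for its own input. Moving the state along the neuron's input gradient sweeps that neuron through its nonlinearity, while the rest of its layer contributes a polynomial up to a very small error. A one-dimensional fit to a signal in the next layer therefore reveals the neuron's pre-activation. Repeating this step makes every hidden signal measurable.

This paper uses that observation to answer the question affirmatively for sufficiently large tanh networks of any fixed depth that satisfy the incoherence conditions of Assumption 1. The model error must be inverse-polynomially small. Theorem 1 recovers all parameters in randomized polynomial time and bounds the excitation of the resulting stack from below. Theorem 2 gives closed-loop convergence with no hypothesis on the initial weights or on the richness of the desired trajectory. To the author's knowledge, no polynomial-time guarantee for recovering all weights was previously known for dense tanh networks with three or more hidden layers, even for random weights. The degree of the running time depends on the depth and on the norm bound.

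Several tools are borrowed. The random contraction and power iteration of Section III-A adapt the tensor method of [15]. Perturbing along one neuron's gradient is related to the sign-recovery technique of [14], and the use of the poles of tanh goes back to [6]. The final adaptation law and its Lyapunov function are simplified forms of those in [4].

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a linear or multilinear map, or the Euclidean norm of the coefficients of a polynomial. The Frobenius norm is $\|\cdot\|_F$, the $i$th coordinate vector is $\mathbf 1_i$, and $\sigma\triangleq\tanh$ acts entrywise.

A depth $L\ge1$ and a bound $K\ge1$ are fixed throughout. Positive constants $C,c$, and those implied by $O(\cdot)$, depend only on $(K,L)$ and may change between lines. All statements are for $m\ge m_0(K,L)$.

## II. Problem Formulation and Control Design

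### A. System Model

Consider the plant
$$\ddot x=f(X)+u,\qquad X\triangleq[x^\top,\dot x^\top]^\top\in\mathbb R^{2n},\tag{1}$$
where $X$ is measured and $f$ is unknown and locally Lipschitz. The network is
$$z^1=W^1X+\beta^1,\qquad z^{\ell+1}=W^{\ell+1}\sigma(z^\ell)+\beta^{\ell+1},\qquad \Psi(X,\theta)=z^{L+1}.\tag{2}$$
Its widths are $n_0=2n,n_1,\dots,n_L,n_{L+1}=n$, and $m\triangleq\sum_\ell n_\ell$. The vector $\theta\in\mathbb R^p$ collects all weights and biases, and $\mathcal J\triangleq\partial\Psi/\partial\theta$. Two parameter vectors are *equivalent* if they differ by permutations within hidden layers and sign changes of hidden neurons.

The desired trajectory $x_d$ is of class $C^2$. The state $X_d\triangleq[x_d^\top,\dot x_d^\top]^\top$ and the initial state $X(0)$ have norm at most a known $R\in[L+1,K\sqrt m]$. On $\Omega\triangleq\{\|X\|\le7R\}$, the drift satisfies
$$\|f(X)-\Psi(X,\theta^*)\|\le\bar\varepsilon\tag{3}$$
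for an unknown $\theta^*$.

Subscripts $i,j,k$ index the hidden neurons of all layers together. At the operating point $X=0$, let $D^\ell\triangleq\operatorname{diag}\sigma'(z^\ell(0))$ and
$$U_{\ell,\ell'}\triangleq W^\ell D^{\ell-1}W^{\ell-1}\cdots D^{\ell'+1}W^{\ell'+1},\qquad \ell>\ell'.$$
Three matrices describe the sensitivities of the hidden neurons.

- $A$ stacks $U_{1,0},\dots,U_{L,0}$. Its row $a_i^\top$ is the input gradient of $z_i$.
- $B\triangleq[U_{L+1,1},\dots,U_{L+1,L}]$. Its column $b_i$ is the effect of neuron $i$ on the output.
- $T$ has blocks $U_{\ell,\ell'}$ for $1\le\ell'<\ell\le L$ and is zero elsewhere. Its entry $T_{ji}$ is the effect of neuron $i$ on $z_j$. For consecutive layers, $T_{ji}$ is the weight $W_{ji}$.

**Assumption 1 (Incoherence).** With $\mu\triangleq m^{-1/3}$, the network $\theta^*$ satisfies

1. $\|W^\ell\|\le K$ and $\|z^\ell(0)\|_\infty\le K$ for $1\le\ell\le L+1$;
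2. $\|a_i\|\ge1/K$ and $\|b_i\|\ge1/K$ for all $i$;
3. $|a_i^\top a_j|,\ |b_i^\top b_j|,\ |T_{ji}|\le\mu$ for all $i\ne j$.

The assumption is invariant under equivalence and does not require any weight matrix to be invertible. It is verified for Gaussian weights in Section V.

The first condition gives $\|A\|,\|B\|,\|T\|\le C$. The derivatives of $\sigma$ are bounded, $\|\sigma(z^\ell)\|\le\sqrt m$, and the norm of an entrywise product is at most the product of the norms. Induction over the layers therefore yields, for $X\in\Omega$ and $\|\theta-\theta^*\|\le1$,
$$\|D_X^\kappa z^\ell\|\le C\ \ (1\le\kappa\le4),\qquad \|D_\theta z^\ell\|\le C\sqrt m,\qquad \|D_\theta^2z^\ell\|\le Cm.\tag{4}$$

The design uses the quantities
$$M\triangleq m^{2+L/2},\qquad q\triangleq21L+84,\qquad \nu\triangleq\mu^{q/2}=M^{-7}.$$

### B. Tracking and Probing Controllers

Let $e\triangleq x-x_d$ and $r\triangleq\dot e+e$. After a switching time $t_s$, the input is
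$$u=\ddot x_d-\Psi(X,\hat\theta)-r-e-\dot e.\tag{5}$$

Before $t_s$, the plant visits a sequence of requested states of norm at most $L+1$. The probing reference $x_p$ consists of cubic Hermite segments of unit duration. Its state $X_p$ starts at $X(0)$, passes through the requested states, and ends at $X_d(t_s)$. It may rest at the origin while computations are performed. With $e_p\triangleq x-x_p$ and $r_p\triangleq\dot e_p+e_p$, the input is
$$u=\ddot x_p-\dot e_p-k_pr_p.\tag{6}$$
When $X_p$ reaches a requested state at time $t$, that state receives the *label*
$$y=\frac1h\Big(\dot x(t)-\dot x(t-h)-\int_{t-h}^tu\,d\tau\Big).$$

**Lemma 1.** Let Assumption 1 hold, let $0<\delta\le1$ with $2\bar\varepsilon\le\delta$, and set $k_p=1/h=m/\delta$. Then $X\in\Omega$ and $\|u\|\le C\sqrt m$ on $[0,t_s)$, and $\|(r,e)(t_s)\|\le\delta$. Every label is within $\delta$ of $\Psi(\cdot,\theta^*)$ at the requested state.

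*Proof.* The Hermite formulas give $\|X_p\|\le6R$ and $\|\dot X_p\|\le CR$. The errors start at zero and satisfy $\dot r_p=f-k_pr_p$ and $\dot e_p=r_p-e_p$. While $X\in\Omega$, one has $\|f\|\le C\sqrt m$, so $\|r_p\|,\|e_p\|\le C\sqrt m/k_p=C\delta/\sqrt m$. Hence $X$ cannot leave $\Omega$, and the bounds on $u$ and $(r,e)(t_s)$ follow. A label is an average of $f$ over states within $C\delta/\sqrt m$ of the requested one. By (3) and (4), its error is at most $\bar\varepsilon+C\delta/\sqrt m\le\delta$. ∎

## III. History Stack Construction and Adaptation Law

In this section Assumption 1 holds, and the labels have arbitrary errors of norm at most $\delta\le M^{-9}$.

Let $\xi_i\triangleq z_i(X)-z_i(0)$ and $\sigma_i^{(\kappa)}\triangleq\sigma^{(\kappa)}(z_i(0))$. The nonlinear part of neuron $i$ is
$$s_i(\xi_i)\triangleq\sigma(z_i(0)+\xi_i)-\sigma(z_i(0))-\sigma_i'\xi_i .$$
Unrolling (2) gives the exact representation
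$$\xi=AX+Ts(\xi),\qquad \Psi(X)=\Psi(0)+U_{L+1,0}X+Bs(\xi).\tag{7}$$
Since $|s_i(\xi_i)|\le\xi_i^2$ and $|T_{ji}|\le\mu$, every $\|X\|\le L+2$ satisfies
$$\|\xi\|\le C,\qquad \|s(\xi)\|_1\le C,\qquad \|\xi-AX\|_\infty\le C\mu.\tag{8}$$

The next lemma separates one sigmoid from a polynomial background. Let $\mathcal Q$ be the compact convex set of real polynomials of degree at most $q$ with $\|Q\|\le(L+4)K^L$ and $Q'(0)\ge1/(2K)$. For an affine $Q(t)=z+\alpha t$ in $\mathcal Q$, write
$$S_Q(t)\triangleq\sigma(z+\alpha t)-\sigma(z)-\sigma'(z)\alpha t.$$

**Lemma 2.** There is a finite set $\mathcal G\subset[-1,1]$, depending only on $(K,L)$, with the following properties.

(a) For all $Q,\tilde Q\in\mathcal Q$, all vectors $w,\tilde w$ of any dimension, and all vector polynomials $P$ of degree at most $q$,
$$\|w-\tilde w\|+\|w\|\|Q-\tilde Q\|\le C\max_{\mathcal G}\|P+w\sigma(Q)-\tilde w\sigma(\tilde Q)\|.$$

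(b) For every affine $Q\in\mathcal Q$, the functions $t^aS_Q^b$ with $a+b\le4$ are linearly independent on $\mathcal G$.

*Proof.* (a) Taking inner products with unit vectors reduces the claim to scalars. Suppose that it fails along grids with mesh tending to zero and constants tending to infinity. Put $\omega=w-\tilde w$ and $Y=w(Q-\tilde Q)$, and scale so that $|\omega|+\|Y\|=1$. The function on the right is
$$P+\omega\,\sigma(\tilde Q)+Y\int_0^1\sigma'\big(\tilde Q+\lambda(Q-\tilde Q)\big)\,d\lambda .$$
The polynomials $P$ are bounded on the grids, so their coefficients are bounded. Along a subsequence, $(P,\omega,Y,Q,\tilde Q)$ converges, and the limit function vanishes on $[-1,1]$.

If the limits satisfy $Q=\tilde Q$, then $P+\omega\sigma(Q)+Y\sigma'(Q)=0$ on $\mathbb C$. The function $\sigma(Q)$ has infinitely many simple poles, and $\sigma'(Q)$ has a double pole at each of them. This forces $Y=0$ and then $\omega=0$, a contradiction.

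If $Q\ne\tilde Q$, then $w$ and $\tilde w$ converge as well, and $P+w\sigma(Q)-\tilde w\sigma(\tilde Q)=0$ with $(w,\tilde w)\ne0$. The poles must cancel, so both amplitudes are nonzero and the two pole sets coincide. Equality of residues gives $w/Q'=\tilde w/\tilde Q'$ at infinitely many points. Hence $\tilde Q=\lambda Q+\lambda_0$ with $\lambda>0$ and $\lambda_0$ real. Since $Q$ maps onto $\mathbb C$, this affine map carries $\mathrm i\pi(\mathbb Z+\frac12)$ onto itself. Thus $\lambda_0=0$ and $\lambda=1$, again a contradiction.

(b) In an identity $\sum_bP_b(t)S_Q^b=0$ on $[-1,1]$, the coefficient of the highest positive power of $S_Q$ would vanish at all of the infinitely many poles of $S_Q$. The functions are therefore independent on $[-1,1]$, and hence on some finite set. That set also works for nearby $Q$. By compactness, a finite union of such sets works for all $Q$. Adding these points preserves (a). ∎

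To *fit* data on $\mathcal G$ means to minimize the squared error of $\hat P+\hat w\sigma(\hat Q)$, with $\hat Q$ ranging over a $\nu$-net of $\mathcal Q$ and $(\hat P,\hat w)$ found by linear least squares. This takes $m^{O(1)}$ operations. If the data are within $\epsilon$ of $P+w\sigma(Q)$, where $\deg P\le q$, $Q\in\mathcal Q$, and $\|w\|\le C$, then the fitted residual is $O(\epsilon+\nu)$. Part (a) gives
$$\|\hat w-w\|+\|w\|\|\hat Q-Q\|\le C(\epsilon+\nu).\tag{9}$$

For affine $Q$, let $\mathcal L^1_Q$ and $\mathcal L^2_Q$ return the coefficients of $S_Q$ and $S_Q^2$ in the least-squares expansion on $\mathcal G$ in the family of part (b). These linear functionals are smooth in $Q$, so they are uniformly bounded and Lipschitz in $Q$.

### A. Stage 1: Neuron Directions

Let $F_2$ and $F_3$ be the second and third derivatives of $\Psi(\cdot,\theta^*)$ at the origin. Iterated forward differences with step $m^{-2}$ give symmetric estimates $\hat F_2,\hat F_3$ from $O(m^3)$ labels. By (4) and $\delta\le m^{-8}$, each $\mathbb R^n$-valued entry has error $O(m^{-2})$. The Frobenius errors are therefore $O(\mu)$. Define
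$$\phi(v)\triangleq\|\hat F_2[v,v]\|^2+\|\hat F_3[v,v,v]\|^2,\qquad \Pi_v\triangleq I-vv^\top .$$

One trial consists of three steps.

1. Draw $g\in\mathbb R^n$ and $G\in\mathbb R^{n\times2n}$ with independent standard normal entries. Form the symmetric matrix $H$ defined by
$$v_1^\top H(g,G)v_2=g^\top\hat F_2[v_1,v_2]+\langle G,\hat F_3[\cdot,v_1,v_2]\rangle .$$
Let $v$ be a unit eigenvector for its eigenvalue of largest modulus.
2. Discard $v$ unless $\phi(v)\ge c_0$ and $\|\Pi_v\nabla^2\phi(v)\Pi_v\|\le c_1$.
3. Apply $v\leftarrow\nabla\phi(v)/\|\nabla\phi(v)\|$ a total of $\lceil\log_2m\rceil$ times. Keep the result if $|v^\top v'|\le1/2$ for every previously kept $v'$.

**Lemma 3.** There are constants $c_0,c_1,C_0$ such that, with probability at least $1-e^{-m}$, a run of $m^{C_0}$ trials keeps exactly one vector $v_k$ for each hidden neuron, and $v_k=\pm a_k/\|a_k\|+O(\mu)$.

*Proof.* Differentiating (7) gives $F_2=\sum_i\sigma_i''\,b_i\otimes a_i\otimes a_i$ and
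$$F_3=\sum_i\sigma_i'''\,b_i\otimes a_i^{\otimes3}+\sum_{j,i}\sigma_j''T_{ji}\sigma_i''\;b_j\otimes\big(a_j\otimes a_i\otimes a_i+a_i\otimes a_j\otimes a_i+a_i\otimes a_i\otimes a_j\big).$$
On unit vectors, each of the three double sums has norm at most $\mu\|B\|\|A\|^3$. Therefore,
$$\Big\|\hat F_\kappa-\sum_i\sigma_i^{(\kappa)}b_i\otimes a_i^{\otimes\kappa}\Big\|\le C\mu,\qquad \kappa=2,3.\tag{10}$$

A Frobenius bound is also needed. For any tensors $E_i$ and any vector $\omega$,
$$\Big\|\sum_i\omega_iE_i\otimes a_i\Big\|_F\le\|A\|\,\|\omega\|\max_i\|E_i\|_F .$$
Thus the matrices with columns $a_i\otimes a_i$, $b_i\otimes a_i$, or $b_i\otimes a_i\otimes a_i$ have norm $O(1)$. After contraction with a unit vector $v$, each double sum is, up to reordering indices, a product of two matrices of norm $O(1)$ with a middle factor $\operatorname{diag}(Av)T$ or $T\operatorname{diag}(Av)$. The middle factor has Frobenius norm at most $\|Av\|\|T\|$. The single sums are covered by the last display. Hence
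$$\|\hat F_2[v,\cdot]\|_F+\|\hat F_3[v,\cdot,\cdot]\|_F\le C.\tag{11}$$

Next, consider the test and the iteration. Incoherence gives $\|B\omega\|^2=\sum_i\|b_i\|^2\omega_i^2+O(\mu\|\omega\|_1^2)$. Together with (10), this shows that, for $\|v\|\le2$,
$$\phi(v)=\sum_i\varphi_i(a_i^\top v)+O(\mu),\qquad \varphi_i(t)\triangleq\|b_i\|^2\big((\sigma_i'')^2t^4+(\sigma_i''')^2t^6\big).$$
The error is a polynomial of degree at most six. Restricting it to lines shows that its gradient and Hessian are also $O(\mu)$ on the unit sphere.

Since $\sigma''=-2\sigma\sigma'$ and $\sigma'''=(6\sigma^2-2)\sigma'$ have no common zero,
$$|\sigma_i''|+|\sigma_i'''|\ge c.\tag{12}$$
On the bounded range of $t$ in question, it follows that $ct^4\le\varphi_i''(t)\le Ct^2$.

Write $\bar a_k\triangleq a_k/\|a_k\|$, and let $v$ be a unit vector with $\|v-\bar a_k\|\le\epsilon\le1/2$. Then $a_k^\top v\ge1/(2K)$, and $|a_i^\top v|\le C(\epsilon+\mu)$ for $i\ne k$. Consequently, for a suitable $c_0$,
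$$\phi(v)\ge c_0,\qquad \nabla\phi(v)=\varphi_k'(a_k^\top v)a_k+O(\epsilon^2+\mu),\qquad \|\Pi_v\nabla^2\phi(v)\Pi_v\|\le C(\epsilon^2+\mu).\tag{13}$$
Here $\varphi_k'(a_k^\top v)\ge c$, so one iteration reduces the error to $C(\epsilon^2+\mu)$. There is therefore a constant $\epsilon_0$ such that Step 3 takes any error at most $\epsilon_0$ to $O(\mu)$. The same holds near $-\bar a_k$.

Conversely, suppose that $v$ passes Step 2. Since $\sum_i\varphi_i(a_i^\top v)\le C\max_i(a_i^\top v)^2$, some $k$ has $|a_k^\top v|\ge c$. All terms $\varphi_i''a_ia_i^\top$ are positive semidefinite, so $c\|\Pi_va_k\|^2\le c_1+C\mu$. Choose $c_1$ small enough that this places $v$ within $\epsilon_0$ of $\pm\bar a_k$. By (13), there is then a constant $\epsilon_1\le\epsilon_0$ such that every unit vector within $\epsilon_1$ of some $\pm\bar a_k$ passes.

It remains to show that each neuron is proposed. Fix $k$, let $\bar b_k\triangleq b_k/\|b_k\|$, and consider the unit directions $(\bar b_k,0)$ and $(0,\bar b_k\bar a_k^\top)$. By (10), (12), and incoherence, one of them, denoted by $E$, satisfies
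$$H(E)=\lambda\bar a_k\bar a_k^\top+O(\mu),\qquad|\lambda|\ge c.$$
Decompose $H(g,G)=\chi H(E)+H^\perp$, where $\chi$ is standard normal and independent of $H^\perp$.

For symmetric $d\times d$ matrices $H_\iota$ and independent standard normals $\chi_\iota$, the Gaussian series inequality [16, Thm. 4.1.1] states that
$$\mathbb E\Big\|\sum_\iota\chi_\iota H_\iota\Big\|\le\Big(2\Big\|\sum_\iota H_\iota^2\Big\|\log 2d\Big)^{1/2}.$$
With (11) and Jensen's inequality, this gives $\mathbb E\|H^\perp\|\le\mathbb E\|H\|\le C\sqrt{\log m}$.

For any constant $C'$, the events $\|H^\perp\|\le2C\sqrt{\log m}$ and $\chi\ge C'\sqrt{\log m}$ hold together with probability at least $m^{-C''}$, for some constant $C''$. On that event, $H/\chi$ differs from $\lambda\bar a_k\bar a_k^\top$ by at most $2C/C'+O(\mu)$. For large $C'$, its leading eigenvector is within $\epsilon_1$ of $\pm\bar a_k$.

Taking $C_0=\lceil C''\rceil+2$ bounds the probability of missing any neuron by $me^{-m^2}\le e^{-m}$. Since $|\bar a_i^\top\bar a_k|\le K^2\mu$ for $i\ne k$, Step 3 removes exactly the duplicates. ∎

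From now on, the event of Lemma 3 is assumed, and $\theta^*$ is replaced by the equivalent vector whose signs and ordering agree with the kept vectors. With $\alpha_k\triangleq\|a_k\|$,
$$\|Av_k-\alpha_k\mathbf 1_k\|_\infty\le C\mu.\tag{14}$$

### B. Stage 2: Layer Assignment

For each $k$, fit the labels at $tv_k$, $t\in\mathcal G$. Let $\hat b_k$ be the fitted amplitude and $\hat Q_k$ the affine part of the fitted polynomial. For each ordered pair $j\ne k$, request labels $y(t,\tau)$ at $tv_k+\tau v_j$ for $(t,\tau)\in\mathcal G^2$, and set
$$\hat T_{jk}\triangleq-\|\hat b_j\|^{-2}\big(\mathcal L^1_{\hat Q_k}\otimes\mathcal L^2_{\hat Q_j}\big)\big[\hat b_j^\top y\big].$$
The first functional acts on $t$ and the second on $\tau$.

**Lemma 4.** For all $j\ne k$, one has $\hat T_{jk}=T_{jk}+O(\mu^2)$.

*Proof.* Let $X=tv_k+\tau v_j$ with $|t|,|\tau|\le1$. Write $Q_k(t)\triangleq z_k(0)+\alpha_kt$, $S_k\triangleq s_k(\alpha_kt)$, and $S_j\triangleq s_j(\alpha_j\tau)$. By (8) and (14),
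$$\xi_k=\alpha_kt+O(\mu),\qquad \xi_j=\alpha_j\tau+O(\mu),\qquad \xi_i=O(\mu)\quad(i\ne j,k).$$
For $i\ne j,k$, this gives $|s_i(\xi_i)|\le C\mu|\xi_i|$. Hence
$$\|s(\xi)-S_k\mathbf 1_k-S_j\mathbf 1_j\|\le C\mu.\tag{15}$$
At $\tau=0$, (7) and (15) show that $\Psi(tv_k)$ is an affine function plus $b_k\sigma(Q_k)$, up to $O(\mu)$. By (9), $\hat b_k=b_k+O(\mu)$ and $\hat Q_k=Q_k+O(\mu)$.

Let $\bar\xi\triangleq AX+T(S_k\mathbf 1_k+S_j\mathbf 1_j)$. This vector is linear in $(t,\tau,S_k,S_j)$, and $\|\xi-\bar\xi\|\le C\mu$. For any vector $\omega$ with $\|\omega\|_\infty\le C\mu$,
$$\omega^\top s(\xi)=\omega_kS_k+\omega_jS_j+\frac12\sum_{i\ne j,k}\omega_i\sigma_i''\bar\xi_i^{\,2}+O(\mu^2).\tag{16}$$
Indeed, $\sum_{i\ne j,k}|\xi_i|^3\le C\mu$ and $\sum_i|\xi_i^2-\bar\xi_i^{\,2}|\le\|\xi-\bar\xi\|\|\xi+\bar\xi\|\le C\mu$. The sum in (16) is a homogeneous quadratic form in $(t,\tau,S_k,S_j)$.

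First take $\omega$ to be row $j$ of $T$. Since $T_{ji}\ne0$ implies $T_{ij}=0$, the variable $S_j$ does not appear. Thus $\Delta\triangleq\xi_j-\alpha_j\tau$, which is $O(\mu)$, satisfies
$$\Delta=(\text{linear form in }t,\tau)+T_{jk}S_k+(\text{quadratic form in }t,\tau,S_k)+O(\mu^2).\tag{17}$$

Next take $\omega_i=\hat b_j^\top b_i$ for $i\ne j$ and $\omega_j=0$. Expanding $s_j$ about $\alpha_j\tau$ in (7) yields
$$\hat b_j^\top\Psi=\psi_0+\psi_1+O(\mu^2),\qquad \psi_1\triangleq(\hat b_j^\top b_j)\,s_j'(\alpha_j\tau)\Delta+\omega^\top s(\xi).$$
Here $\psi_0$ is an affine function of $(t,\tau)$ plus a multiple of $S_j$, and $\psi_1=O(\mu)$. The identity $\sigma'=1-\sigma^2$ gives
$$s_j'(\alpha_j\tau)=\sigma(z_j(0))^2-\big(\sigma(z_j(0))+\sigma_j'\alpha_j\tau+S_j\big)^2 .$$
By (16) and (17), $\psi_1$ is therefore, up to $O(\mu^2)$, a polynomial of degree at most four in each of the pairs $(t,S_k)$ and $(\tau,S_j)$. Its coefficient of $S_kS_j^2$ is $-(\hat b_j^\top b_j)T_{jk}$.

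The functional $\mathcal L^1_{\hat Q_k}$ annihilates $1$ and $t$, so it annihilates $\psi_0$ exactly. Because $\psi_1=O(\mu)$, replacing $(\hat Q_k,\hat Q_j)$ by $(Q_k,Q_j)$ changes the value of the tensor product functional on $\psi_1$ by $O(\mu^2)$. The claim follows from $\delta\le\mu^2$, $|T_{jk}|\le\mu$, and $\hat b_j^\top b_j/\|\hat b_j\|^2=1+O(\mu)$. ∎

Draw an edge $k\to j$ when $|\hat T_{jk}|\ge m^{-7/12}$. Since $\mu^2=m^{-2/3}$, every edge leads to a later layer. If $k$ is in layer $\ell<L$, then $1/K\le\|b_k\|\le C\|W^{\ell+1}\mathbf 1_k\|$. Some outgoing weight of $k$ thus has modulus at least $cm^{-1/2}$ and produces an edge to layer $\ell+1$. The longest path from a neuron in layer $\ell$ therefore has exactly $L-\ell$ edges, which identifies all layers.

For $k$ in a layer $\ell<L$, let the *successor* $k^+$ maximize $|\hat T_{jk}|$ over $j$ in layer $\ell+1$. The output is treated as a single vector-valued unit $o$, with $z_o\triangleq\Psi$. For $k$ in layer $L$, set $k^+\triangleq o$ and $W_{ok}\triangleq b_k$. In both cases,
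$$\|W_{k^+k}\|\ge cm^{-1/2}.\tag{18}$$

### C. Stage 3: Measuring the Hidden Signals

The directions $v_k$ are only accurate to order $\mu$. The next lemma shows that they nevertheless permit measurements of order $\nu=\mu^{q/2}$. It is stated for all networks near $\theta^*$, with the same $v_k$, because this uniformity will give the excitation bound.

**Lemma 5.** Let $\|\theta-\theta^*\|\le1/m$ and $\|X\|\le L+1$. Let $k$ be a hidden neuron and $j$ a unit in the next layer. There are $Q\in\mathcal Q$ with $Q(0)=z_k(X)$ and a polynomial $P$ of degree at most $q$ such that, in the network $\theta$,
$$\big\|z_j(X+tv_k)-P(t)-W_{jk}\,\sigma(Q(t))\big\|\le C\nu,\qquad |t|\le1.$$

*Proof.* By (4), the quantities $z(0),A,T$ of $\theta$ differ from those of $\theta^*$ by $O(m^{-1/2})$. Hence (8), (14), and $|T_{ji}|\le C\mu$ remain valid.

Let $k$ belong to layer $\ell$, and let $\xi^{(\kappa)}$ denote the $\kappa$th derivative of $\xi(X+tv_k)$ in $t$, restricted to layers $1,\dots,\ell$. For $1\le\kappa\le q+1$, the claim is that $\xi_k^{(1)}=\alpha_k+O(\mu)$ and
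$$\|\xi^{(\kappa)}\|\le C\mu^{(\kappa-1)/2},\qquad |\xi_i^{(\kappa)}|\le C\mu^{\kappa/2}\ \text{ unless }(i,\kappa)=(k,1).\tag{19}$$

The proof is by induction over the layers in $\xi=A(X+tv_k)+Ts(\xi)$. The first term contributes only for $\kappa=1$ and is covered by (14). The second term involves only earlier layers, which do not contain $k$. On those layers, $\partial_t^\kappa s(\xi)$ is a bounded number of entrywise products
$$s^{(d)}(\xi)\,\xi^{(\kappa_1)}\cdots\xi^{(\kappa_d)},\qquad \kappa_1+\dots+\kappa_d=\kappa.$$
By the induction hypothesis, each product has Euclidean norm $O(\mu^{(\kappa-1)/2})$. If $d\ge2$, applying Cauchy–Schwarz to two derivative factors bounds its 1-norm by $O(\mu^{(\kappa-2)/2})$. If $d=1$, the bound $\|s'(\xi)\|\le\|\xi\|\le C$ gives a 1-norm of $O(\mu^{(\kappa-1)/2})$. The inequalities $\|T\|\le C$ and $\|T\omega\|_\infty\le C\mu\|\omega\|_1$ close the induction.

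The same product estimate, applied to the neurons $i\ne k$ of layer $\ell$, shows that the derivative of order $q+1$ of $z_j-W_{jk}\sigma(z_k)$ is $O(\mu^{q/2})$. By (19), so is that of $z_k$. Let $P$ and $Q$ be the respective Taylor polynomials of degree $q$ at $t=0$. They give the stated error.

Finally, $|Q(0)|\le K+(L+1)K^L+O(\mu)$ and $Q'(0)=\alpha_k+O(\mu)$, with $1/K\le\alpha_k\le K^L$. The other coefficients are $O(\mu)$, so $Q\in\mathcal Q$. ∎

Define a recursive measurement $\operatorname{read}(k,X)$ of $z_k(X)$ as follows.

- $\operatorname{read}(o,X)$ returns the label at $X$.
- $\operatorname{read}(k,X)$ fits the values $\operatorname{read}(k^+,X+tv_k)$, $t\in\mathcal G$, and returns $\hat Q(0)$.

An estimate $\theta_0$ is then assembled.

1. For a hidden neuron $k$ and a unit $j$ in the next layer, estimate $W_{jk}$ by the amplitude fitted to $\operatorname{read}(j,tv_k)$, $t\in\mathcal G$.
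2. Estimate the entry $(k,a)$ of $W^1$ by $\operatorname{read}(k,\mathbf 1_a)-\operatorname{read}(k,0)$.
3. Obtain the biases from (2) at $X=0$, using the estimated weights and the values $\operatorname{read}(\cdot,0)$.

The *history stack* $\{(X_i,y_i)\}_{i=1}^N$ consists of the samples requested in this stage. Each measurement uses at most $|\mathcal G|^L$ labels, so $N\le Cm^2$, and all requested states have norm at most $L+1$. The states $X_i$ are fixed once Stage 2 is complete. Thereafter, $\theta_0$ is a deterministic function of $y_1,\dots,y_N$.

**Lemma 6.** Let $\|\theta-\theta^*\|\le1/m$ and $\epsilon\ge0$. For any labels with $\max_i\|y_i-\Psi(X_i,\theta)\|\le\epsilon$,
$$\|\theta_0-\theta\|\le M(\epsilon+\nu).$$

*Proof.* The bound (18) also holds for $\theta$, with a smaller constant. Let $\epsilon_\ell$ be the largest error of a measurement in layer $\ell$. Lemma 5 and (9) give
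$$\epsilon_L\le C(\epsilon+\nu),\qquad \epsilon_\ell\le C\sqrt m\,(\epsilon_{\ell+1}+\nu)\quad(\ell<L).$$
Thus every measurement and every estimated weight has error at most $\bar\epsilon\triangleq Cm^{(L-1)/2}(\epsilon+\nu)$. The weight matrices have Frobenius error at most $m\bar\epsilon$. Since $\|\sigma(z^\ell)\|\le\sqrt m$, the biases have error at most $Cm^{3/2}\bar\epsilon$. The total is at most $Cm^{1+L/2}(\epsilon+\nu)\le M(\epsilon+\nu)$. ∎

### D. Adaptation Law

The Gramian of the stack is
$$\Phi(\theta)\triangleq\frac1N\sum_{i=1}^N\mathcal J^\top(X_i,\theta)\mathcal J(X_i,\theta).$$
For $t\ge t_s$, with $\hat\theta(t_s)=\Lambda(t_s)=\theta_0$ and $\gamma\triangleq M^3$, all layers are updated by
$$\begin{aligned}
\dot\Lambda&=\mathcal J^\top(X,\hat\theta)r+\frac\gamma N\sum_{i=1}^N\mathcal J^\top(X_i,\hat\theta)\big(y_i-\Psi(X_i,\hat\theta)\big),\\
\dot{\hat\theta}&=-\mathcal N\,(\hat\theta-\Lambda),\qquad \mathcal N\triangleq1+2\|\mathcal J(X,\hat\theta)\|^2+\gamma\operatorname{tr}\Phi(\hat\theta).
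\end{aligned}\tag{20}$$
This is the momentum CL structure of [4] with identity gain and without leakage or projection.

## IV. Stability Analysis

The first theorem concerns the network alone and applies to any source of labels. Its operation count allows real arithmetic, evaluations of tanh, Gaussian draws, and symmetric eigendecompositions.

**Theorem 1.** For every $K$ and $L$ there are $C$ and $m_0$ with the following property. Let $m\ge m_0$, let Assumption 1 hold, and let every label have error at most $\delta\le M^{-9}$. With probability at least $1-e^{-m}$, Stages 1–3 use at most $Cm^3$ labels in the ball of radius $L+1$ and at most $m^C$ operations. They return $\theta_0$ and a stack of size $N\le Cm^2$ such that, after $\theta^*$ is replaced by an equivalent vector,
$$\|\theta_0-\theta^*\|\le M\delta+M^{-6},\tag{21}$$
$$\Phi(\theta)\succeq M^{-3}I_p\quad\text{whenever}\quad\|\theta-\theta^*\|\le M^{-3}.\tag{22}$$

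*Proof.* The only random event is that of Lemma 3. Stage 1 uses $O(m^3)$ labels and $m^{C_0}$ trials. Stages 2 and 3 use $O(m^2)$ labels and fits. Inequality (21) is Lemma 6 with $\theta=\theta^*$.

For (22), fix a unit vector $w\in\mathbb R^p$, and put $\varrho\triangleq M^{-3}$ and $\lambda\triangleq\max_i\|\mathcal J(X_i,\theta^*)w\|$. Consider the output of Stage 3 on the exact labels $\Psi(X_i,\theta^*)$. By (4), these are also labels for $\theta^*+\varrho w$, with error at most $\varrho\lambda+Cm\varrho^2$. Applying Lemma 6 to both networks and using the triangle inequality gives
$$\varrho\le M\big(\varrho\lambda+Cm\varrho^2+2\nu\big).$$
Equivalently, $1\le M\lambda+CmM^{-2}+2M^{-3}$, so $\lambda\ge1/(2M)$.

If $\|\theta-\theta^*\|\le M^{-3}$, then (4) yields $\max_i\|\mathcal J(X_i,\theta)w\|\ge1/(4M)$. Hence
$$w^\top\Phi(\theta)w\ge\frac1{16M^2N}\ge M^{-3},$$
because $16N\le Cm^2\le M$. ∎

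As in [4], define $\vartheta\triangleq\theta^*-\Lambda$ and $\eta\triangleq\hat\theta-\Lambda$. The weight error is $\tilde\theta\triangleq\theta^*-\hat\theta=\vartheta-\eta$. Let $\zeta\triangleq[r^\top,e^\top,\vartheta^\top,\eta^\top]^\top$.

**Theorem 2.** Consider the plant of Section II-A under Assumption 1, with $m\ge m_0(K,L)$, $\delta>0$, and $2\bar\varepsilon\le\delta\le M^{-9}$. Apply (6), with the gains of Lemma 1, to carry out Stages 1–3. Then apply (5) and (20). With probability at least $1-e^{-m}$, the probing takes $O(m^3)$ time units apart from pauses for computation, the state remains in $\Omega$, and, for an equivalent choice of $\theta^*$ and all $t\ge t_s$,
$$\lambda_{\min}\big(\Phi(\hat\theta(t))\big)\ge M^{-3},\tag{23}$$
$$\|\zeta(t)\|\le M^{-5}e^{-(t-t_s)/4}+M^4\delta,\tag{24}$$
$$\sup_{X\in\Omega}\|f(X)-\Psi(X,\hat\theta(t))\|\le\bar\varepsilon+C\sqrt m\,\|\zeta(t)\|.\tag{25}$$

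*Proof.* Lemma 1 supplies the labels required by Theorem 1, at a rate of one per time unit. On the event of that theorem,
$$\|\zeta(t_s)\|\le\delta+M\delta+M^{-6}\le M^{-5}.$$
Consider the maximal interval starting at $t_s$ on which $\|\zeta\|<M^{-4}$. On this interval, $\|X-X_d\|\le3\|\zeta\|$ and $\|\tilde\theta\|\le\sqrt2\|\zeta\|\le M^{-3}$. Thus $X\in\Omega$, and (22) gives $\gamma\Phi(\hat\theta)\succeq I_p$.

Write $\mathcal J=\mathcal J(X,\hat\theta)$ and $\Phi=\Phi(\hat\theta)$. Taylor's theorem gives
$$\dot r=\mathcal J\tilde\theta-r-e+d_1,\qquad \dot\Lambda=\mathcal J^\top r+\gamma\Phi\tilde\theta+d_2,$$
where, by (3) and (4),
$$\|d_1\|\le Cm\|\zeta\|^2+\delta,\qquad \|d_2\|\le C\gamma\sqrt m\,\big(m\|\zeta\|^2+\delta\big).$$
Moreover, $\dot e=r-e$, $\dot\vartheta=-\dot\Lambda$, and $\dot\eta=-\mathcal N\eta-\dot\Lambda$. The derivative of $V\triangleq\frac12\|\zeta\|^2$ is therefore
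$$\dot V=-\|r\|^2-\|e\|^2-\gamma\vartheta^\top\Phi\vartheta-\mathcal N\|\eta\|^2-2r^\top\mathcal J\eta+\gamma\eta^\top\Phi\eta+r^\top d_1-(\vartheta+\eta)^\top d_2 .$$

The normalization $\mathcal N$ absorbs the positive terms in $\eta$, since
$$2|r^\top\mathcal J\eta|\le\tfrac12\|r\|^2+2\|\mathcal J\|^2\|\eta\|^2,\qquad \eta^\top\Phi\eta\le\operatorname{tr}(\Phi)\|\eta\|^2 .$$
Using $C\gamma m^{3/2}\le M^4/4$ and then $\|\zeta\|<M^{-4}$ yields
$$\dot V\le-\tfrac12\|\zeta\|^2+\tfrac14M^4\|\zeta\|\big(\|\zeta\|^2+\delta\big)\le-\tfrac14\|\zeta\|^2+\tfrac14M^4\delta\|\zeta\| .$$

The comparison lemma gives (24) on the interval. Its right side is at most $2M^{-5}<M^{-4}$, so the interval is all of $[t_s,\infty)$. Then (23) follows from (22), and (25) follows from (3) and (4). ∎

*Remark 1.* Inequality (23) has the form of the finite excitation assumption in [4], but here it is a conclusion. The bound (25) holds throughout $\Omega$, including states that were never visited. No excitation is needed after $t_s$, so $x_d$ may be constant.

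## V. Examples and Discussion

### A. Networks That Satisfy Assumption 1

**Proposition 1.** Fix $L$ and $K_0\ge2$, and let $n/K_0\le n_\ell\le K_0n$ for all $\ell$. Let the entries of all $W^\ell$ be independent centered Gaussians, with variance $1/n_{\ell-1}$ in layer $\ell$. Fix any vectors $\bar z^\ell$ with $\|\bar z^\ell\|_\infty\le K_0$, and choose the biases so that $z^\ell(0)=\bar z^\ell$. Then Assumption 1 holds for some $K=K(K_0,L)$ with probability at least $1-Ce^{-cn^{1/3}}$, where $C$ and $c$ depend on $(K_0,L)$.

The choice $\bar z^\ell=0$ gives the network with zero biases.

*Proof.* The matrices $D^\ell$ are deterministic, with diagonal entries in $[c,1]$. The standard norm bound for Gaussian matrices [17] gives $\|W^\ell\|\le C$ outside an event of probability $Ce^{-cn}$.

Let $w_j$ be the incoming weight vector of a neuron $j$ in layer $\ell$. Each $T_{ji}$, and each $a_j^\top a_i$ with $i\ne j$ in a layer at most $\ell$, has the form $w_j^\top\omega$. Here $\omega$ is independent of $w_j$, and $\|\omega\|\le C$ whenever the matrix norms are bounded. Conditionally on such an $\omega$, the product is Gaussian with variance $O(1/n)$. Its modulus exceeds $\mu$ with probability at most $2e^{-cn^{1/3}}$.

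Moreover, $a_j=Y^\top w_j$, where $Y=D^{\ell-1}U_{\ell-1,0}$, or $Y=I$ if $\ell=1$. By induction, the rows of $Y$ have norm at least $c$, so $\mathbb E[\|a_j\|^2\mid Y]=\|Y\|_F^2/n_{\ell-1}\ge c$. The norm $\|a_j\|$ is a $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration [17] gives $\|a_j\|\ge c$ except with probability $Ce^{-cn}$.

The same arguments apply to the $b_i$, using outgoing columns and induction from the last layer. A union bound completes the proof. ∎

### B. The Need for Probing

The excitation level in (23) cannot in general be obtained by recording along a smooth reference.

**Proposition 2.** Let $\theta$ satisfy $\|W^\ell\|\le K$ for all $\ell$, and let $t_f\ge1$. Suppose that $X_d$ extends holomorphically to the $1/K$-neighborhood of $[0,t_f]$ and has norm at most $K$ there. Every stack drawn from $X_d([0,t_f])$, of any size, satisfies
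$$\lambda_{\min}(\Phi(\theta))\le Cm\,e^{-cp/(nt_f)}.$$

*Proof.* On $|\operatorname{Im}z|\le\pi/4$, one has $|\sigma|\le1$ and $|\sigma'|\le2$. By Cauchy's estimate and induction over the layers, all pre-activations stay in this strip when $t$ is within a distance $c$ of $[0,t_f]$. There, $\mathcal J(X_d(t),\theta)$ is holomorphic with norm at most $C\sqrt m$.

Cover $[0,t_f]$ by $N_0\le Ct_f$ intervals of length $c/2$. On each interval, the first $d$ Taylor terms at its midpoint approximate $\mathcal J$ within $C\sqrt m\,2^{-d}$. For $d=\lfloor(p-1)/(nN_0)\rfloor$, the coefficient matrices have fewer than $p$ rows in total. They share a unit null vector $w$, and $w^\top\Phi(\theta)w\le Cm4^{-d}$. ∎

For proportional widths, $p$ is of order $n^2$. A periodic reference of fixed period that satisfies Proposition 2 then gives an excitation level exponentially small in $n$, however long it is repeated. This offers an explanation for the low numerical rank observed in [4]. Theorem 1 shows that, under Assumption 1, such exponential ill-conditioning can be avoided by the choice of data.

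### C. Limitations

The results are asymptotic in the network size. The threshold $m_0$ and the grid $\mathcal G$ are not computed, and no claim is made for networks as small as the example in [4]. No simulations were performed.

The sample exponent is independent of the depth. The exponents of the tolerated error and of the gains grow linearly with $L$, and the running-time exponent depends on both $K$ and $L$.

Assumption 1 forces the number of hidden neurons to be $O(n)$, since $\|B\|_F^2\le n\|B\|^2$. It thus describes high-dimensional plants and excludes wide networks with few outputs. It also excludes neurons that are saturated at the operating point.

## VI. Conclusion

An identification and control method was developed for fully actuated plants whose drift is inverse-polynomially close to a sufficiently large incoherent tanh network of fixed depth. The method finds the input direction of each neuron, orders the neurons by their pairwise interactions, and measures each hidden signal through a chain of downstream neurons. With high probability, it recovers all layers with polynomially many samples and operations and no initial estimate. The same samples form a history stack with inverse-polynomial excitation, from which concurrent learning converges exponentially to a ball set by the data error. For this class of networks, the initialization and excitation hypotheses of [2] and [4] can both be replaced by a finite experiment.
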